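# CONNECTED COMPONENTS OF MINIMAL WEAK HENIG PROPER SOLUTION SETS FOR SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han (J. Nonlinear Var. Anal. 7 (2023), 925–943) proved that the weak Henig proper solution set of a set optimization problem is connected if the feasible set is compact and convex and the objective is $C$-continuous and naturally quasi $C$-convex with $C$-compact values. Such solutions need not be minimal. Under the same hypotheses, we determine what is left of connectedness when the nonminimal ones are discarded. The remaining set is connected if the feasible set is finite dimensional, or if the values are convex bodies in $\mathbb R^m$ with real-analytic support functions. However, it can be uncountable and zero-dimensional for an affine problem on a compact convex subset of $\ell^2$ whose values are smooth planar convex bodies. The spaces that occur as its components are exactly the nonempty connected differences of two $\sigma$-compact subsets of the Hilbert cube. In particular, every metric continuum occurs.

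**Keywords.** Connectedness; Henig dilating cone; Minimal solution; Set optimization problem; Zero-dimensional space.

## 1. Introduction

Proper efficiency is meant to remove anomalous points from the efficient set. For Henig's notion [8], this can be done in convex vector optimization without losing density or connectedness; see [4], and [14] for set-valued problems with the vector criterion. Notions of Henig properness for the set criterion were introduced in [11, 12].

Han [5] studied the weak Henig proper solution set $H_l$. Under a strict convexity assumption and suitable compactness and continuity assumptions, $H_l$ is a dense and arcwise connected subset of the minimal solution set $E_l$ [5, Theorems 4.1 and 5.2]. Related results on $E_l$ under strictness appear in [2, 7], and approximate solutions are treated in [6]. Without strictness, $H_l$ is still connected [5, Theorem 5.1].

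The last result has a feature with no counterpart in vector optimization: $H_l$ need not be contained in $E_l$. Thus the connected set it provides may contain dominated decisions. It is natural to ask whether the theorem can be improved to a statement about

$$P_l:=E_l\cap H_l .$$

This set equals $H_l$ for single-valued problems and under Han's strictness assumption. To our knowledge, its connectedness has not been studied otherwise.

Our first aim is to show that, under the hypotheses of [5, Theorem 5.1], the improvement holds for finite-dimensional feasible sets and for values with real-analytic support functions. Our second and main aim is to show that it fails completely in general. We construct an affine problem with smooth planar values for which $E_l$ and $H_l$ are connected, $P_l$ is uncountable and dense in $E_l$, and every component of $P_l$ is a point. Hence no solution concept implying both minimality and weak Henig properness can have both a density theorem and a connectedness theorem for all such problems. Our third aim is to identify all possible components of $P_l$. Apart from connectedness, the only restriction on them is their Borel class.

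The positive results use the classical approximation by weighted sums [1, 13], the scalarizing function of [5, 9], and Helly's theorem. The construction uses iterated spaces of probability measures, a familiar tool in infinite-dimensional topology [3]. They allow us to add a new discontinuous criterion at each stage while all weighted sums keep unique minimizers.

Section 2 fixes the notation and Section 3 proves the positive results. Section 4 contains the construction, and Section 5 derives the main theorems from it.

## 2. Preliminaries

Let $X$ and $Y$ be normed spaces, and let $B_Y$ be the closed unit ball of $Y$. Let $C\subseteq Y$ be a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$ and a base $\bar B$. Put $\delta=\inf\{\|b\|:b\in\bar B\}>0$. For $\varepsilon\in[0,\delta)$, the cone
$$C_\varepsilon=\operatorname{cl}\operatorname{cone}(\bar B+\varepsilon B_Y)$$
is closed, convex and pointed, and $C_0=C$.

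We consider the problem of minimizing $F:X\to2^Y$ over $K\subseteq X$. For $x,y\in K$, write
$$x\preceq_\varepsilon y\iff F(y)\subseteq F(x)+C_\varepsilon,\qquad x\ll_\varepsilon y\iff F(y)\subseteq F(x)+\operatorname{int}C_\varepsilon .$$
We abbreviate $\preceq_0$ to $\preceq$ and put $Q_l(x)=\{y\in K:y\preceq x\}$.

**Definition 2.1.** The minimal solution set $E_l$ consists of the $x\in K$ such that $y\preceq x$ implies $x\preceq y$. The set $W_l(\varepsilon)$ consists of the $x\in K$ such that $y\ll_\varepsilon x$ implies $x\ll_\varepsilon y$. The weak Henig proper solution set is $H_l=\bigcup_{0<\varepsilon<\delta}W_l(\varepsilon)$. We call $P_l=E_l\cap H_l$ the *minimal weak Henig proper solution set*.

We use $C$-continuity and $C$-compactness as in [5, Section 2]. Continuous mappings and compact sets have these properties. The mapping $F$ is *naturally quasi $C$-convex* on $K$ if, for $x_0,x_1\in K$ and $t\in[0,1]$, there is $\lambda\in[0,1]$ such that
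$$\lambda F(x_1)+(1-\lambda)F(x_0)\subseteq F(tx_1+(1-t)x_0)+C. \tag{2.1}$$
The hypotheses of [5, Theorem 5.1] are the following.

**(H)** $K$ is nonempty, compact and convex, and $F$ is $C$-continuous and naturally quasi $C$-convex on $K$ with nonempty $C$-compact values.

**Example 2.1.** Let $C=\mathbb R^2_+$, $\bar B=\{b\in C:b_1+b_2=2\}$ and $K=[0,1]$. Let $F(x)$ be the segment from $(0,0)$ to $(-x,x)$. Then (H) holds and $E_l=\{1\}$. The functional $b\mapsto b_1+b_2$ vanishes on every $F(x)$ and is positive on $\operatorname{int}C_\varepsilon$. Hence $H_l=[0,1]$.

Fix $e\in-\operatorname{int}C$ and set
$$\xi(x,y,\varepsilon)=\inf\{t\in\mathbb R:F(y)\subseteq te+F(x)+C_\varepsilon\}.$$
Under (H), $\xi$ is finite and continuous on $K\times K\times[0,\delta)$ by [5, Theorem 3.2 and Remark 5.1]. The next facts are standard (compare [9]).

**Lemma 2.1.** *Assume* (H).

(i) *$\xi$ is nonincreasing in $\varepsilon$, $\ \xi(x,z,\varepsilon)\le\xi(x,y,\varepsilon)+\xi(y,z,\varepsilon)$, and $\xi(x,x,\varepsilon)=0$.*

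(ii) *$x\preceq_\varepsilon y$ if and only if $\xi(x,y,\varepsilon)\le0$, and $x\ll_\varepsilon y$ if and only if $\xi(x,y,\varepsilon)<0$.*

(iii) *$x\in W_l(\varepsilon)$ if and only if $\xi(y,x,\varepsilon)\ge0$ for all $y\in K$.*

(iv) *If* (2.1) *holds, then, for all $y$ and $\varepsilon$,*
$$\xi(tx_1+(1-t)x_0,y,\varepsilon)\le\lambda\xi(x_1,y,\varepsilon)+(1-\lambda)\xi(x_0,y,\varepsilon).$$

*Proof.* The first two assertions of (i) follow from the definition. They give $\xi(x,x,\varepsilon)\ge0$, and the reverse inequality is clear.

The first assertion of (ii) holds because $F(x)+C_\varepsilon$ is closed [5, Lemma 2.1 and Remark 2.1]. If $x\ll_\varepsilon y$, the open sets $-te+F(x)+\operatorname{int}C_\varepsilon$, $t>0$, cover $F(y)$. They are nested and stable under addition of $C$, so one of them contains $F(y)$. Hence $\xi(x,y,\varepsilon)<0$. The converse is immediate.

Part (iii) follows from (ii) and $\xi(x,y,\varepsilon)+\xi(y,x,\varepsilon)\ge0$. Part (iv) follows from $F(y)\subseteq\lambda F(y)+(1-\lambda)F(y)$. □

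**Definition 2.2.** A topological space is *admissible* if it is homeomorphic to $L\setminus N$ for some $\sigma$-compact subsets $L,N$ of the Hilbert cube.

All separable completely metrizable spaces and all $\sigma$-compact metrizable spaces are admissible.

**Lemma 2.2.** *Under* (H)*, every component of $P_l$ is admissible.*

*Proof.* By Lemma 2.1, the sets $W_l(\varepsilon)$ are compact and increase as $\varepsilon$ decreases. So $H_l$ is $\sigma$-compact. The set $K\setminus E_l$ is the projection on the first factor of the $\sigma$-compact set
$$\{(x,y)\in K\times K:\xi(y,x,0)\le0<\xi(x,y,0)\}.$$
A component $Z$ is closed in $P_l$, so $Z=(H_l\cap\operatorname{cl}Z)\setminus(K\setminus E_l)$. Finally, $K$ embeds in the Hilbert cube. □

## 3. Connectedness of the Minimal Weak Henig Proper Solution Set

This section gives two conditions under which $P_l$ is connected. We assume (H) throughout.

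Fix $\varepsilon_1\in(0,\delta)$ and a dense sequence $(y_i)$ in $K$. Put $\varepsilon_j=\varepsilon_1/j$ and $h_{ij}=\xi(\cdot,y_i,\varepsilon_j)$. These functions are continuous and uniformly bounded on $K$. Let $\Sigma$ be the set of probability vectors on $\mathbb N^2$, with the $\ell^1$ metric. For $\mu\in\Sigma$, put
$$h_\mu=\sum_{i,j}\mu_{ij}h_{ij},\qquad S(\mu)=\operatorname{argmin}_Kh_\mu .$$
When convenient, we enumerate the pairs $(i,j)$ by a single index $k$.

**Lemma 3.1.**

(i) *$x\preceq_{\varepsilon_j}x'$ if and only if $h_{ij}(x)\le h_{ij}(x')$ for all $i$. Also, $x\preceq x'$ if and only if this holds for all $i$ and $j$.*

(ii) *If $\mu_{ij}=0$ whenever $j>n$, then $S(\mu)\subseteq W_l(\varepsilon_n)$.*

(iii) *Each $h_\mu$ is quasiconvex. Given $x\in K$ and $\mu^1,\dots,\mu^m\in\Sigma$, the sets $\{y\in K:h_{\mu^r}(y)<h_{\mu^r}(x)\}$ have empty intersection if and only if $x\in S(\mu)$ for some $\mu\in\operatorname{conv}\{\mu^1,\dots,\mu^m\}$.*

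*Proof.* (i) Necessity follows from Lemma 2.1(i) and (ii). For sufficiency, let $y_i$ tend to $x'$ to obtain $\xi(x,x',\varepsilon_j)\le0$. For the second assertion, also let $j\to\infty$.

(ii) If $\xi(y,x,\varepsilon_n)=-c<0$, then $h_{ij}(y)\le h_{ij}(x)-c$ for all $i$ and all $j\le n$. Hence $x\notin S(\mu)$.

(iii) Quasiconvexity follows from Lemma 2.1(iv). Put $h=(h_{\mu^1},\dots,h_{\mu^m})$. For $x_0,x_1\in K$, consider the compact set
$$\{(t,\lambda)\in[0,1]^2:\ h(tx_1+(1-t)x_0)\le\lambda h(x_1)+(1-\lambda)h(x_0)\}.$$
Its section over each $t$ is a nonempty interval, by Lemma 2.1(iv). Hence the set is connected. It contains $(0,0)$ and $(1,1)$, so every $\lambda\in[0,1]$ occurs in it. Thus $h(K)+\mathbb R^m_+$ is convex (compare [16]). Separating this set from $h(x)-\operatorname{int}\mathbb R^m_+$ proves the "only if" part. The converse is clear. □

**Lemma 3.2.** *Let $\Lambda$ be a dense convex subset of $\Sigma$. Suppose that $S(\Lambda)\subseteq A\subseteq K$ and that $Q_l(x)\subseteq A$ for every $x\in A$. Then $A$ is nonempty and connected.*

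*Proof.* The mapping $S$ is upper semicontinuous with nonempty convex values. Hence $S(\Lambda)$ is nonempty and connected [10].

Fix $x\in A$ and $m\in\mathbb N$. Choose $\mu^1,\dots,\mu^m\in\Lambda$ with $\|h_{\mu^k}-h_k\|_\infty\le1/m$. Let $z_m$ minimize $\max_{k\le m}(h_{\mu^k}(\cdot)-h_{\mu^k}(x))$ on $K$. By Lemma 3.1(iii), $z_m\in S(\Lambda)$. Moreover, $h_k(z_m)\le h_k(x)+2/m$ for $k\le m$.

By Lemma 3.1(i), any cluster point of $(z_m)$ lies in $Q_l(x)$, and $Q_l(x)$ is convex. Thus $S(\Lambda)\cup Q_l(x)$ is connected. The set $A$ is the union of these sets over $x\in A$. □

Both $A=E_l$ and $A=P_l$ satisfy $Q_l(x)\subseteq A$ for $x\in A$. Indeed, $y\preceq x\in E_l$ implies $F(y)+C=F(x)+C$.

Let $\Sigma_+$ be the set of $\mu\in\Sigma$ with all coordinates positive. If $\mu\in\Sigma_+$ and $y\preceq x\in S(\mu)$, then $h_k(y)=h_k(x)$ for every $k$. Hence
$$S(\Sigma_+)\subseteq E_l. \tag{3.1}$$

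**Lemma 3.3.** *If $\dim K=d<\infty$, then every $x\in S(\Sigma)$ belongs to $S(\nu)$ for some $\nu$ with at most $d+3$ nonzero coordinates.*

*Proof.* Let $x\in S(\mu)$. Choose positive numbers $\kappa_k\to\infty$ with $c:=\sum\kappa_k\mu_k<\infty$. The set
$$D=\Big\{\nu\in\Sigma:\ x\in S(\nu),\ \sum\kappa_k\nu_k\le c\Big\}$$
is nonempty and closed, and its elements have uniformly small tails. So it is compact. Let $\nu$ maximize $\sum\nu_k^2$ on $D$.

Suppose that $d+4$ coordinates of $\nu$ are positive. The vectors $\eta$ supported on these coordinates and satisfying
$$\sum\eta_k=\sum\kappa_k\eta_k=\sum\nu_k\eta_k=0$$
form a space of dimension at least $d+1$. In it, choose affinely independent vectors $\eta^0,\dots,\eta^{d+1}$ with sum zero, so small that $\nu^r:=\nu+\eta^r\in\Sigma$.

Since $\nu$ is the average of the $\nu^r$, the $d+2$ convex sets $\{y\in K:h_{\nu^r}(y)<h_{\nu^r}(x)\}$ have no common point. By Helly's theorem, some $d+1$ of them have no common point. Lemma 3.1(iii) gives $x\in S(\nu+\eta)$, where $\eta$ is a convex combination of $d+1$ of the $\eta^r$. Affine independence gives $\eta\ne0$. Then $\nu+\eta\in D$ and
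$$\sum(\nu_k+\eta_k)^2=\sum\nu_k^2+\sum\eta_k^2>\sum\nu_k^2,$$
a contradiction. □

**Theorem 3.1.** *Assume* (H) *and one of the following conditions:*

(a) *$K$ is finite dimensional;*

(b) *for some $\varepsilon_1\in(0,\delta)$ and all $x,y\in K$, the equality $F(x)+C_{\varepsilon_1}=F(y)+C_{\varepsilon_1}$ implies $F(x)+C=F(y)+C$.*

*Then $P_l$ is nonempty and connected.*

*Proof.* In case (a), Lemmas 3.3 and 3.1(ii) give $S(\Sigma)\subseteq H_l$. By (3.1), Lemma 3.2 applies with $\Lambda=\Sigma_+$ and $A=P_l$.

In case (b), let $\Lambda$ consist of the $\mu$ such that $\mu_{i1}>0$ for all $i$ and, for some $n$, $\mu_{ij}=0$ whenever $j>n$. This set is convex and dense, and $S(\Lambda)\subseteq H_l$. Suppose that $\mu\in\Lambda$ and $y\preceq x\in S(\mu)$. Then $h_{i1}(y)=h_{i1}(x)$ for all $i$, so Lemma 3.1(i) and (b) give $x\preceq y$. Thus $S(\Lambda)\subseteq P_l$, and Lemma 3.2 applies again. □

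**Corollary 3.1.** *Assume* (H)*. Then $P_l$ is connected if $Y=\mathbb R$. It is also connected if $Y=\mathbb R^m$, $m\ge2$, and the values of $F$ are compact convex sets whose support functions are real analytic on $\mathbb R^m\setminus\{0\}$.*

*Proof.* We verify (b). In the first case $C_\varepsilon=C$. In the second, $F(x)+C_{\varepsilon_1}=F(y)+C_{\varepsilon_1}$ forces the two support functions to agree on the polar cone of $C_{\varepsilon_1}$. That cone has nonempty interior, so $F(x)=F(y)$. □

## 4. Construction of an Affine Set Optimization Problem

In this section we associate a problem with an arbitrary admissible space $Z$, possibly empty. We take the Euclidean plane $Y=\mathbb R^2$ and
$$C=\mathbb R^2_+,\qquad \bar B=\{b\in C:b_1+b_2=2\},\qquad e=(-1,-1).$$
Put $n_\theta=(\cos\theta,\sin\theta)$. The dual cone of $C_\varepsilon$ is generated by the $n_\theta$ with
$$\theta\in I_\varepsilon:=[\arcsin(\varepsilon/2),\ \pi/2-\arcsin(\varepsilon/2)].$$

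**Step 1. Functions of the angle.** All functions chosen in this step are nonnegative, $2\pi$-periodic and $C^\infty$, and their supports are described modulo $2\pi$.

Choose nonzero functions $\alpha_j$, $j\ge1$, with disjoint supports in $(\pi/8,\pi/4)$ and $\|\alpha_j\|_{C^j}\le2^{-j}$. Put $c_j=\max\alpha_j$.

Choose $\pi/4<\theta_0<\theta_1<\cdots$ tending to $\pi/2$. Let $\beta_0$ be positive exactly on $(-1,\theta_1)$ and equal to $1$ on $[0,\pi/4]$. For $n\ge1$, let $\beta_n$ be positive exactly on $(\theta_{n-1},\theta_{n+1})$, with $\|\beta_n\|_{C^n}\le4^{-n}$.

The compact convex set
$$T=\{q\in\ell^2:0\le q_j\le2^{-j}c_j/6\ \text{ for all }j\}$$
is a Hilbert cube. So we may assume that $Z=L\setminus N$, where $L=\bigcup_{k\ge1}L_k$ and $N=\bigcup_{k\ge1}N_k$, with $L_k,N_k\subseteq T$ compact and $L_k\ne\emptyset$. If $Z=\emptyset$, take all these sets equal to $T$.

**Step 2. The criteria.** Put $\Omega_0=T\times[0,1]$ and $G=(T\setminus N)\times\{0\}$. On $\Omega_0$ define
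$$a_0(q,t)=\|q\|^2+(1-t)^2,$$
$$a_k(q,t)=a_0(q,t)+4\|q\|^2+4\max\{0,\ t-\operatorname{dist}(q,L_k)^2\},\qquad k\ge1.$$
The function
$$\|q\|^2-\operatorname{dist}(q,L_k)^2=\max_{s\in L_k}\big(2\langle s,q\rangle-\|s\|^2\big)$$
is convex. Hence each $a_k$ is continuous and strictly convex. Also $0\le a_k\le6$.

For $k\ge1$, let $\Omega_k$ be the compact metrizable convex set of Borel probability measures on $\Omega_{k-1}$, with the weak* topology. Identify $\Omega_{k-1}$ with the set of Dirac measures in $\Omega_k$, and put $\Omega=\bigcup_k\Omega_k$.

A bounded lower semicontinuous (l.s.c.) function $u$ on $\Omega_k$ extends to $\Omega$ by repeated use of the rule $u(\nu)=\int u\,d\nu$. We say that the extension has *level $k$*. It is l.s.c. on each $\Omega_m$, it is affine on $\Omega_{k+1}$, and it also has every higher level. An inequality between functions of level $k$ which holds on $\Omega_k$ holds on $\Omega$. We regard the $a_k$ and the coordinate functions $\pm q_j$ as functions of level $0$.

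For $k\ge1$, take a dense sequence $(\phi_i)_{i\ge1}$ in $C(\Omega_{k-1},[0,1])$ and put
$$v_k(\nu)=\sum_i2^{-i}\Big(\int\phi_i^2\,d\nu-\Big(\int\phi_i\,d\nu\Big)^2\Big),\qquad\nu\in\Omega_k.$$
This function is continuous and strictly concave. It takes values in $[0,1/4]$ and vanishes on $\Omega_{k-1}$. Given an open set $U_k\subseteq\Omega_{k-1}$, to be chosen in Step 3, define
$$g_k(\nu)=2\nu(U_k)-1-v_k(\nu),\qquad\nu\in\Omega_k.$$
Then $g_k$ has level $k$ and is strictly convex on $\Omega_k$. Moreover,
$$-\tfrac54\le g_k\le1,\qquad g_k=1\ \text{on }U_k,\qquad g_k=-1\ \text{on }\Omega_{k-1}\setminus U_k. \tag{4.1}$$
Put $u_{2k}=a_k$ for $k\ge0$ and $u_{2k-1}=g_k$ for $k\ge1$.

**Step 3. The open sets.** Enumerate the symbols $\pm q_j$ and $u_n$ as $\ell_1,\ell_2,\dots$. A *test* is an expression
$$\Psi=m\max_{i\le m}(\ell_i-r_i),\qquad m\in\mathbb N,\quad r_1,\dots,r_m\in\mathbb Q.$$
Tests are evaluated pointwise, and there are countably many of them. Assign to them pairwise disjoint infinite sets $J_\Psi$ of positive even integers, so that every element of $J_\Psi$ exceeds every $k$ for which $g_k$ occurs in $\Psi$.

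We now define $U_k$, and with it $g_k$, by induction on $k$.

- If $k=2i-1$, let $U_k=\Omega_{k-1}\setminus(N_i\times\{0\})$.
- If $k\in J_\Psi$ and $\Psi>0$ on $G$, let
$$U_k=\Big\{w\in\Omega_{k-1}:\ \Psi(w)+\sum_{j\in J_\Psi,\ j<k}2^{-j}g_j(w)>0\Big\}. \tag{4.2}$$
- In all other cases, let $U_k=\Omega_{k-1}$.

The function in (4.2) involves only criteria that are already defined, and it is l.s.c. on $\Omega_{k-1}$. Thus every $U_k$ is open. By induction, $G\subseteq U_k$ for all $k$, so
$$g_k=1\quad\text{on }G\text{ for all }k. \tag{4.3}$$

**Step 4. The problem.** Let $X=\ell^2\oplus\ell^2\cong\ell^2$ and put
$$\Gamma(w)=\big((q_j(w))_{j\ge1},\,(2^{-n}u_n(w))_{n\ge0}\big),\qquad K=\operatorname{cl}\operatorname{conv}\Gamma(\Omega).$$
The $u_n$ are uniformly bounded. So $K$ is compact, and convergence in $K$ is coordinatewise convergence.

We also write $q_j$ and $u_n$ for the corresponding multiples of the coordinate functionals on $X$. Thus $\ell_i(\Gamma(w))=\ell_i(w)$ for all $i$, and $\|u_n\|=2^n$. By Step 1,
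$$f_\theta=\sum_{n\ge0}\beta_n(\theta)u_n-2\sum_{j\ge1}\alpha_j(\theta)q_j$$
is a periodic $C^\infty$ curve in $X^*$.

Choose $R>|f_\theta(x)+\partial_\theta^2f_\theta(x)|$ for all $\theta$ and all $x\in K$. A smooth periodic function $\sigma$ with $\sigma+\sigma''>0$ is the support function of a planar convex body with smooth boundary and positive curvature [15, Sections 1.7 and 2.5]. Apply this to $\sigma(\theta)=R-f_\theta(x)$ and reflect in the origin. For each $x\in K$ we obtain such a body $F(x)$ with
$$\min_{b\in F(x)}\langle n_\theta,b\rangle=f_\theta(x)-R\quad\text{for all }\theta.$$
Extend $F$ to $X$ by composing it with the metric projection onto $K$.

The mapping $F$ is Lipschitz for the Hausdorff distance. It is also *affine* on $K$, in the sense that
$$F(tx_1+(1-t)x_0)=tF(x_1)+(1-t)F(x_0),\qquad t\in[0,1].$$
In particular, (H) holds. By separation,
$$\xi(x,y,\varepsilon)=\max_{\theta\in I_\varepsilon}\frac{f_\theta(x)-f_\theta(y)}{\cos\theta+\sin\theta}. \tag{4.4}$$

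Let $\mathcal A$ be the set of functionals $\int f_\theta\,d\rho(\theta)$, where $\rho$ is a nonzero finite positive measure with compact support in $(0,\pi/2)$. Each $f\in\mathcal A$ has the form
$$f=\sum_n\mu_nu_n-2\langle z,q\rangle. \tag{4.5}$$
Here the $\mu_n$ are nonnegative, finitely many and at least one of them are nonzero, and $z\in\ell^2$. Moreover, $z=0$ if $\mu_0=0$. We view $f$ both as a functional on $X$ and as a function on $\Omega$.

**Lemma 4.1.**

(i) *$\mathcal A$ is closed under addition. It contains every $u_n$, and it contains $a_0-2\langle z,q\rangle$ for every $z\in6T$.*

(ii) *$H_l=\bigcup_{f\in\mathcal A}\operatorname{argmin}_Kf$.*

(iii) *If $\ell_i(x)\le\ell_i(y)$ for all $i$, then $x\preceq y$. If $x\preceq y\preceq x$, then $x=y$.*

*Proof.* (i) We have $f_{\theta_n}=\beta_n(\theta_n)u_n$. For $z\in6T$, put mass $z_j/c_j\le2^{-j}$ at a maximum point of $\alpha_j$ for each $j$. Put the remainder of a unit mass at $\pi/8$. This measure gives $a_0-2\langle z,q\rangle$.

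(ii) By (4.4) and Lemma 2.1(iii), $x\in W_l(\varepsilon)$ if and only if the convex set of functions
$$\theta\mapsto f_\theta(y)-f_\theta(x),\qquad y\in K,$$
misses the open cone of negative functions in $C(I_\varepsilon)$. By the Hahn–Banach and Riesz theorems, this means that $x$ minimizes $\int f_\theta\,d\rho$ for some nonzero positive measure $\rho$ on $I_\varepsilon$. The intervals $I_\varepsilon$, $\varepsilon>0$, exhaust $(0,\pi/2)$.

(iii) The first hypothesis says that $q(x)=q(y)$ and $u_n(x)\le u_n(y)$ for all $n$. So (4.4) gives $x\preceq y$. If $x\preceq y\preceq x$, then every $f\in\mathcal A$ agrees at $x$ and $y$. By (i), so do all coordinates. □

**Lemma 4.2.** *Each $f\in\mathcal A$ has a unique minimizer $w_f$ on $\Omega$. The point $p_f:=\Gamma(w_f)$ minimizes $f$ on $K$, and $p_f\preceq x$ for every $x\in\operatorname{argmin}_Kf$. Moreover,*
$$P_l=\{p_f:f\in\mathcal A\}.$$

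*Proof.* Let $k$ be the largest index for which $g_k$ occurs in (4.5), with $k=0$ if there is none. Then $f$ has level $k$ and is strictly convex on $\Omega_k$. For $k=0$ this follows from strict convexity of the $a_i$. For $k\ge1$ it holds because all terms other than $g_k$ are affine on $\Omega_k$.

Hence $f$ has a unique minimizer $w_f$ on $\Omega_k$. Any probability measure on $\Omega_k$ other than the Dirac measure at $w_f$ gives a larger integral. By induction, $w_f$ is the unique minimizer on $\Omega$. By linearity and continuity, $p_f$ minimizes $f$ on $K$.

Fix $\ell=\ell_i$ and $\eta>0$. Choose $m\ge k$ such that $\ell$ has level $m$. The set $\{w\in\Omega_m:\ell(w)\le\ell(w_f)-\eta\}$ is compact and does not contain $w_f$. So $f-f(w_f)$ has a positive lower bound on it. Since $\ell$ is bounded, there is $c>0$ such that
$$\ell+c\,(f-f(w_f))\ge\ell(w_f)-\eta\quad\text{on }\Omega_m.$$
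This inequality passes to $\Omega$ by integration, and then to $K$. Letting $\eta\to0$, we get $\ell_i(p_f)\le\ell_i(x)$ for every minimizer $x$ of $f$ on $K$. By Lemma 4.1(iii), $p_f\preceq x$.

If $x\in P_l$, then $x$ minimizes some $f\in\mathcal A$. Thus $p_f\preceq x$, and minimality gives $x=p_f$.

Conversely, $p_f\in H_l$. Choose $\varepsilon>0$ such that $I_\varepsilon$ supports a measure defining $f$. If $y\preceq_\varepsilon p_f$, then $y$ minimizes $f$ by (4.4). Therefore
$$y\preceq_\varepsilon p_f\ \Longrightarrow\ p_f\preceq y. \tag{4.6}$$
In particular, $p_f\in E_l$. □

**Lemma 4.3.** *The set $Z':=\Gamma(Z\times\{0\})$ is homeomorphic to $Z$, and $P_l\cap\operatorname{cl}\Gamma(G)=Z'$.*

*Proof.* By (4.3), $\Gamma$ is continuous on $G$. The coordinates $q_j$ provide a continuous inverse. This proves the first assertion.

Let $s\in Z$, and choose $k$ with $s\in L_k$. By Lemma 4.1(i), $f=a_k+a_0-12\langle s,q\rangle$ belongs to $\mathcal A$. Since
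$$\max\{0,t-\operatorname{dist}(q,L_k)^2\}\ge t-\|q-s\|^2,$$
we have on $\Omega_0$
$$f(q,t)\ge2-6\|s\|^2+2\|q-s\|^2+2t^2\ge2-6\|s\|^2=f(s,0).$$
As $f$ has level $0$, it follows that $w_f=(s,0)$. Hence $Z'\subseteq P_l\cap\Gamma(G)$.

Conversely, suppose that $p_f=\lim_i\Gamma(s_i,0)$ with $(s_i,0)\in G$. Then $s_i$ converges to some $s\in T$. Lower semicontinuity gives
$$f(s,0)\le\lim_if(s_i,0)=f(p_f)=f(w_f),$$
so $w_f=(s,0)$. By (4.3), $g_k(s,0)=g_k(p_f)=1$ for all $k$. The definition of $U_k$ for odd $k$ now shows that $s\notin N$.

Suppose that $s\notin L$. If some $a_k$ occurs in (4.5), take $t>0$ small. Then $a_k(s,t)<a_k(s,0)$ for each of the finitely many $a_k$ that occur. Also $g_k(s,t)\le1=g_k(s,0)$ for all $k$. So $f(s,t)<f(s,0)$, which is impossible.

If no $a_k$ occurs, then $f$ is a nonnegative combination of the $g_k$. By (4.1), the point $(s,0)$ then also maximizes $f$. Thus $f$ is constant, contrary to uniqueness of $w_f$.

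Hence $s\in L\setminus N=Z$, and $p_f\in Z'$. □

**Lemma 4.4.** *Every $p\in P_l\setminus Z'$ has a base of neighborhoods in $P_l$ that are both open and closed in $P_l$.*

*Proof.* Let $V$ be an open neighborhood of $p$ in $K$. By Lemma 4.3, we may assume that $V\cap\Gamma(G)=\emptyset$.

Since $p\in E_l$, Lemma 4.1(iii) shows that the compact sets
$$\{x\in K:\ell_i(x)\le\ell_i(p)+3/m\ \text{ for }i\le m\},\qquad m\in\mathbb N,$$
decrease to $\{p\}$. Fix $m$ for which this set lies in $V$. Choose rationals $r_i\in(\ell_i(p)+1/m,\ \ell_i(p)+2/m)$ for $i\le m$. The corresponding test satisfies
$$\Psi(p)<-1,\qquad\Psi>1\ \text{ on }K\setminus V.$$
In particular $\Psi>0$ on $G$, so (4.2) applies to every $k\in J_\Psi$.

The function
$$\Phi=\Psi+\sum_{j\in J_\Psi}2^{-j}g_j$$
is continuous on $K$, and $|\Phi-\Psi|\le\frac54\cdot\frac13<1$. Hence $p\in\{\Phi<0\}\subseteq V$.

We claim that $\Phi$ has no zero on $\Gamma(\Omega)$. Given $w\in\Omega$, choose $k\in J_\Psi$ with $w\in\Omega_{k-1}$.

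- If $w\in U_k$, the expression in (4.2) is positive. By (4.1) and induction, $g_j(w)=1$ for all $j\in J_\Psi$ with $j\ge k$. So $\Phi(\Gamma(w))>0$.
- If $w\notin U_k$, that expression is nonpositive. In the same way $g_j(w)=-1$ for all these $j$. So $\Phi(\Gamma(w))<0$.

By Lemma 4.2, $P_l\subseteq\Gamma(\Omega)$. Therefore $P_l\cap\{\Phi<0\}$ is both open and closed in $P_l$. □

## 5. Components of the Minimal Weak Henig Proper Solution Set

We now collect the properties of the construction and characterize the components of $P_l$.

**Theorem 5.1.** *Let $Z$ be an admissible space, possibly empty. Let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$, with the base of Section 4. There exist a compact convex set $K\subseteq\ell^2$ and a mapping $F:\ell^2\to2^Y$ with the following properties.*

(i) *$F$ is Lipschitz, is affine on $K$, and its values are convex bodies with $C^\infty$ support functions. In particular,* (H) *holds.*

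(ii) *$P_l$ contains a relatively closed copy $Z'$ of $Z$. Every point of $P_l\setminus Z'$ has a base of open-and-closed neighborhoods in $P_l$.*

(iii) *$E_l$ and $H_l$ are connected, and $P_l$ is uncountable and dense in $E_l$.*

(iv) *Each $p\in P_l$ is minimal with respect to $C_\varepsilon$ for all sufficiently small $\varepsilon\ge0$.*

*Proof.* Take the problem of Section 4. Part (i) was shown in Step 4, and (ii) follows from Lemmas 4.3 and 4.4. Part (iv) follows from (4.6), since $y\preceq_{\varepsilon'}p$ implies $y\preceq_\varepsilon p$ for $\varepsilon'\le\varepsilon$.

The set $H_l$ is connected by [5, Theorem 5.1], and $E_l$ is connected by (3.1) and Lemma 3.2. For $z\in T$, the minimizer of $a_0-2\langle z,q\rangle$ on $\Omega$ is $(z,1)$. The points $\Gamma(z,1)$ are distinct, so $P_l$ is uncountable.

To prove density, let $x\in E_l$. For $\varepsilon\in(0,\delta)$, let $x_\varepsilon$ minimize $\xi(\cdot,x,\varepsilon)$ on $K$. By Lemma 2.1, $x_\varepsilon\in W_l(\varepsilon)$ and $x_\varepsilon\preceq_\varepsilon x$. Lemmas 4.1(ii) and 4.2 give $p_\varepsilon\in P_l$ with $p_\varepsilon\preceq x_\varepsilon$. Thus $\xi(p_\varepsilon,x,\varepsilon)\le0$.

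Every cluster point $p$ of $p_\varepsilon$ as $\varepsilon\to0$ therefore satisfies $p\preceq x$. By minimality and Lemma 4.1(iii), $p=x$. □

The choice $Z=\emptyset$ gives the following result.

**Corollary 5.1.** *There is a problem satisfying* (i), (iii) *and* (iv) *of Theorem 5.1 for which $P_l$ is zero-dimensional. For this problem, every connected subset of $H_l$ with more than one point contains a nonminimal solution. Consequently, no subset of $E_l\cap H_l$ is both connected and dense in $E_l$.*

**Theorem 5.2.** *For a topological space $Z$, the following statements are equivalent.*

(i) *$Z$ is homeomorphic to a component of $P_l$ for some problem satisfying* (H).

(ii) *$Z$ is homeomorphic to a component of $P_l$ for a problem as in Theorem 5.1*(i)*, and all other components of that set are points.*

(iii) *$Z$ is nonempty, connected and admissible.*

*Proof.* Clearly (ii) implies (i), and Lemma 2.2 shows that (i) implies (iii).

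Assume (iii) and apply Theorem 5.1. By part (ii) of that theorem, a connected subset of $P_l$ that contains a point outside $Z'$ is a singleton. Hence $Z'$ is a component, and the other components are points. □

For example, spheres of every positive dimension, solenoids, the pseudo-arc and $\ell^2$ all occur as components.

**Corollary 5.2.** *A Banach space $X$ is finite dimensional if and only if $P_l$ is connected for every problem satisfying* (H) *with $K\subseteq X$.*

*Proof.* Necessity is Theorem 3.1(a). If $X$ is infinite dimensional, a basic sequence in $X$ yields an injective bounded operator $A:\ell^2\to X$. This operator maps the set $K$ of Corollary 5.1 affinely and homeomorphically onto $A(K)$. Transport $F$ to $A(K)$, and extend it to $X$ by a continuous retraction onto this compact convex set. The new problem satisfies (H), and its set $P_l$ is disconnected. □

**Remark 5.1.** We compare these results with [5].

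(i) Theorem 5.1 does not contradict [5, Theorem 5.1]. It shows that the connectedness obtained there can depend entirely on nonminimal solutions.

(ii) Under the strictness assumption of [5, Theorem 5.2], $P_l=H_l$ is arcwise connected. If strictness is replaced by affinity, not even one nontrivial connected subset of $P_l$ need survive.

(iii) The example is optimal in three respects. By Theorem 3.1 and Corollary 3.1, the feasible set cannot be finite dimensional, the image space cannot be a line, and the $C^\infty$ support functions cannot be replaced by real-analytic ones.

(iv) Theorem 5.2 classifies the individual components of $P_l$. We do not claim a classification of the whole set $P_l$ up to homeomorphism.
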